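# Optimal Markov Chain Tests Without Mixing, with an Application to Selective Inference for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gao (2026) test for a difference between two estimated clusters by ranking the observed data along a path of a reversible Markov chain. The test is exact whether or not the chain mixes. However, a path of $M$ steps cannot reliably give a $p$-value much below $1/M$, and each step reruns the clustering. We ask how much evidence $M$ steps can give if validity may rest on reversibility alone. We answer with an *exact variational formula*, which holds for every kernel and every alternative on a standard Borel space and covers all adaptive uses of the chain. The optimum is approached by a walk that stores two states at a time. For a perfect sampler, the expected log-evidence is at most $\log(M+1)+1$. For a chain with local moves it can grow linearly in $M$, and nearly all the evidence in the likelihood ratio can be recovered with exponentially fewer steps than ranking requires. We also show that restarting the path gives independent uniform $p$-values. For well-separated clusters, the resulting exact test attains the best possible rate $2^{-(1-o(1))M}$, and five reruns of the clustering suffice asymptotically at level $0.05$.

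## 1 Introduction

Many null distributions can be explored only through a Markov chain whose mixing time is unknown. Examples arise in goodness-of-fit testing (Besag and Clifford, 1989) and in the study of electoral maps (Chikina et al., 2017). A recent example is the test of Chen and Gao (2026) for clusters estimated from Gaussian data with unknown covariance. Their chain rotates the data and keeps a rotation only if the clustering algorithm returns the tested clusters again.

They obtain an exact $p$-value by ranking the observed statistic along a path with $M=5{,}000$ steps, at a cost of $10{,}000$ clustering runs. In their drug review and mouse brain analyses, the six pairs of clusters with different labels all receive $p$-values between $2.9\times10^{-4}$ and $0.005$. No separation, however large, could reliably bring these values below about $1/M$. The limit matters when many pairs are tested or the clustering is expensive.

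A toy example suggests that ranking wastes information. Consider a walk on the ladder $\{0,\ldots,D\}$ that steps down with probability $0.9$ and up with probability $0.1$. Suppose that the observed state is the top rung. Its stationary probability is about $9^{-D}$, and a rank needs about $9^D$ steps to report a number that small. Yet after a few dozen steps, the walk has visibly been sliding in one direction. The difficulty is to turn this into evidence without assuming anything about the chain except reversibility.

We determine how much can be extracted in this way. Suppose that the observed state has law $\rho$ and the kernel is $\mathcal K$. Let $V(M)$ be the largest expected logarithm of an e-value that uses $M$ calls to the kernel on average and is valid for every reversible chain. Our main result (Theorem 4.1) is

$$
V(M)=\sup_{m}\ \inf_{(\pi',\mathcal K')}\Big\{\mathrm{KL}(\rho\,\|\,\pi')+\int \mathrm{KL}(\mathcal K_x\,\|\,\mathcal K'_x)\,m(dx)\Big\}. \tag{1}
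$$

Here $m$ allocates a mass of at most $M$ among the reachable states, and $\mathcal K'$ is any kernel that is reversible with respect to $\pi'$. On a long ladder, the optimum with ten calls per rung is about $80\%$ of the full exponent $D\log 9$.

The key observation is that one call produces two states that are exchangeable under the null. We can bet on which of them came first, and then choose at random the one from which to continue. This choice erases the order, so the next call offers a new bet. Biasing the choice steers the walk, at a price that can be accounted for exactly. It turns out that no other use of the chain does better.

### 1.1 Related work

Exact tests from a chain that has not mixed are due to Besag and Clifford (1989), and Howes (2023) unifies their constructions. Chikina et al. (2017) and Barber and Ramdas (2026) bound the error of ranks among states that are not jointly exchangeable. All of these $p$-values have a resolution of order $1/M$ at best. Chikina et al. (2020) obtain smaller values for a different null hypothesis, namely that the observed state is not a certain kind of outlier.

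The closest work is that of Dombowsky et al. (2026), who construct Besag–Clifford e-values. With $M$ samples, these are at most $M+1$. They become log-optimal as $M\to\infty$, up to a term that depends on mixing. We find the optimum for every finite budget, over all procedures, with no mixing assumption.

Our construction borrows from two sources. Weighting a trajectory by a ratio of backward to forward probabilities underlies the identity of Jarzynski (1997), annealed importance sampling (Neal, 2001), its reversed form (Grosse et al., 2015), and sequential Monte Carlo samplers (Del Moral et al., 2006). Proposition 3.2 is an inequality of this kind, arranged so that the kernel is never evaluated. The independence in Proposition 3.1 is analogous to that of online conformal $p$-values (Vovk et al., 2005).

The form of (1), and the argument for its upper bound, are familiar from sequential design (Chernoff, 1959; Garivier and Kaufmann, 2016), where such bounds are attained asymptotically. For a fixed experiment, the optimal e-value is given by an information projection onto an enlargement of the null that includes its mixtures (Grünwald et al., 2024; Larsson et al., 2025). Our contribution is that (1) is an equality at every $M$. Mixtures are unnecessary, and the supremum runs over all allocations even though calls can be made only at states already found.

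### 1.2 Notation and organization

The state space $\Omega$ is standard Borel. For a kernel $\mathcal K$ and a measure $m$, we write $\mathcal K_x=\mathcal K(x,\cdot)$ and $(m\otimes\mathcal K)(dx,dy)=m(dx)\mathcal K(x,dy)$. The second marginal of this measure is $m\mathcal K$, and a superscript $\top$ swaps its two coordinates. A *reversible pair* $(\pi,\mathcal K)$ consists of a probability measure and a Markov kernel with $\pi\otimes\mathcal K$ symmetric. Logarithms are natural, and $h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

Section 2 reviews the selective test and states the problem. Section 3 constructs the new procedures, and Section 4 establishes optimality. Section 5 returns to clustering, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Testing with a reversible Markov chain

We first recall the test of Chen and Gao (2026), and then define the class of procedures that are valid for the same reason as theirs.

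### 2.1 Selective inference for clustering by the polar decomposition

Let $\mathbf X\in\mathbb R^{n\times p}$ have independent rows $\mathcal N_p(\boldsymbol\mu_i,\boldsymbol\Sigma)$. A deterministic clustering algorithm $\mathcal C$ returns two clusters $\hat{\mathcal C}_1,\hat{\mathcal C}_2$, possibly among others. Their sizes are $n_1,n_2$, and $r=n_1+n_2\ge p+2$. The null hypothesis is that these $r$ rows share one mean.

Let the columns of $\mathbf A\in\mathbb R^{n\times(r-1)}$ be an orthonormal basis of the vectors that are supported on the tested rows and sum to zero. Put $\mathbf P_2=\mathbf I-\mathbf A\mathbf A^\top$, and take the polar decomposition $\mathbf A^\top\mathbf X=\mathbf Q\mathbf H$. Let $\mathbf a$ be the normalized contrast between the two clusters, written in this basis. Hotelling's statistic is then $(r-2)u/(1-u)$, where $u=u(\mathbf Q)=\|\mathbf Q^\top\mathbf a\|^2$.

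Chen and Gao (2026, Proposition 3.3) show that under the null, given $\mathbf P_2\mathbf X$, $\mathbf H$ and the selection of the two clusters, $\mathbf Q$ has the uniform law $\pi$ on

$$
\mathcal S_{\mathbf Q}=\{\mathbf Q:\ \mathbf Q^\top\mathbf Q=\mathbf I_p,\ \ \hat{\mathcal C}_1,\hat{\mathcal C}_2\in\mathcal C(\mathbf P_2\mathbf X+\mathbf A\mathbf Q\mathbf H)\}.
$$

They propose $\mathbf R\mathbf Q$ for a random Givens rotation $\mathbf R$, and stay at $\mathbf Q$ if the proposal leaves $\mathcal S_{\mathbf Q}$. This kernel is reversible with respect to $\pi$ for any random rotation that has the same law as its inverse (their Appendix B.5).

To obtain a $p$-value, they place the observed state at a uniform position $J\in\{0,\ldots,M\}$ and run the chain in both directions. If $u_0,\ldots,u_M$ are the statistics along the path and $\xi$ is uniform on $(0,1)$, they report

$$
\hat p=\frac{\#\{j:u_j>u_J\}+\xi\,\#\{j:u_j=u_J\}}{M+1}. \tag{2}
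$$

We use one fact about this construction (Besag and Clifford, 1989; Chen and Gao, 2026, Appendix B.6). For any reversible pair, if the observed state has law $\pi$, then the path is a stationary chain and $\hat p$ is uniform *given the path*.

Since $\hat p\ge\xi/(M+1)$, every alternative satisfies

$$
\mathbb P(\hat p\le\alpha)\le\alpha(M+1),\qquad \mathbb E(-\log\hat p)\le\log(M+1)+1. \tag{3}
$$

### 2.2 Procedures that rely only on reversibility

A *procedure* starts with an observed state in $\Omega$. At each stage, it either stops or *calls* the kernel at one of the states obtained so far and receives a fresh draw. Its decisions may depend on the whole history and on independent random numbers. After $N$ calls, it reports $E\in[0,\infty]$; if it never stops, $E=0$. We write $\mathbb E_{\rho,\mathcal K}$ for expectation when the observed state has law $\rho$ and the kernel is $\mathcal K$.

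The procedure is *valid* if $\mathbb E_{\pi',\mathcal K'}(E)\le1$ for every reversible pair on $\Omega$. Then $\min(1,1/E)$ is a $p$-value. In Section 2.1, it controls the selective Type I error for every clustering algorithm and every $\boldsymbol\Sigma$. We study

$$
V(M)=\sup\big\{\mathbb E_{\rho,\mathcal K}(\log E):\ \text{the procedure is valid and }\mathbb E_{\rho,\mathcal K}(N)\le M\big\}.
$$

As in the Neyman–Pearson problem, the procedure may be tailored to the alternative $(\rho,\mathcal K)$.

Working with e-values loses little. Suppose that a procedure with the same budget reports a $p$-value $P$ that is valid for every reversible pair, and that $z=\mathbb E_{\rho,\mathcal K}(-\log P)>1$. Then $(1-\gamma)P^{-\gamma}$ is a valid e-value for $0<\gamma<1$. Taking $\gamma=1-1/z$ gives

$$
z-\log z-1\le V(M). \tag{4}
$$

So $V(M)$ is also the best expected value of $-\log P$, up to a logarithmic term.

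## 3 Accumulating evidence along a chain

Section 3.1 modifies (2) to give an exact test that is not subject to (3). Section 3.2 extends the idea to a family that is rich enough to be optimal.

### 3.1 An exact $p$-value from restarted paths

Compute (2) on a short path. Then choose a position on that path uniformly at random, treat its state as the observed state, and repeat.

**Proposition 3.1 (Restarting gives independent ranks).** *Let $(\pi,\mathcal K)$ be a reversible pair, and let the observed state have law $\pi$. For any fixed path lengths, the successive $p$-values are independent and uniform on $(0,1)$.*

The proof is in Appendix A. With paths of one step, each round draws $Y\sim\mathcal K_W$ from the current state $W$ and continues from $W$ or $Y$ according to a fair coin. Let $N_\downarrow$ be the number of rounds, out of $M$, in which $u(Y)<u(W)$, with ties broken by separate fair coins. Under the null, $N_\downarrow$ is exactly $\mathrm{Binomial}(M,1/2)$. Hence

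$$
p_{\mathrm{sign}}=2^{-M}\Big\{\sum_{j>N_\downarrow}\binom Mj+\xi\binom M{N_\downarrow}\Big\} \tag{5}
$$

is exactly uniform. If every round is a descent, then $p_{\mathrm{sign}}\le2^{-M}$.

### 3.2 Pair walks

A *choice rule* is a measurable function $c:\Omega^2\to[0,1]$ with $c(x,y)+c(y,x)=1$. A *pair walk* is specified by two choice rules $c,g$ and two measurable functions $s,f:\Omega\to[0,1]$. The functions $s$ and $c$ decide when to stop and which state to keep. The functions $f$ and $g$ are bets on whether a state is the starting one and on which member of a pair came first.

**Algorithm 1 (The pair walk).**

1. Let $W_0$ be the observed state, and set $t=0$.
2. With probability $s(W_t)$, set $N=t$ and go to step 5.
3. Call the kernel to draw $Y_t\sim\mathcal K_{W_t}$.
4. Set $(W_{t+1},Z_{t+1})=(W_t,Y_t)$ with probability $c(W_t,Y_t)$, and $(W_{t+1},Z_{t+1})=(Y_t,W_t)$ otherwise. Increase $t$ by one and return to step 2.
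5. Report

$$
E=\frac{f(W_0)}{s(W_N)}\prod_{t=0}^{N-1}\frac{1-f(W_{t+1})}{1-s(W_t)}\cdot\frac{g(W_t,Y_t)}{c(W_{t+1},Z_{t+1})}. \tag{6}
$$

Each denominator is the probability of a choice that was made, so it is almost surely positive.

**Proposition 3.2 (Pair walks are valid).** *Every pair walk is valid. So is the fixed-length walk that performs exactly $M$ rounds of steps 3 and 4 and reports $\prod_{t<M}g(W_t,Y_t)/c(W_{t+1},Z_{t+1})$.*

The proof is in Appendix A. For example, the fixed-length walk with $c=1/2$ may multiply the evidence by $2\theta$ at each descent and by $2(1-\theta)$ at each ascent, and ignore ties. The result can be averaged over $\theta$. This version is useful when many proposals are rejected.

## 4 The optimal evidence for a given number of calls

Section 4.1 gives the formula for $V(M)$. Section 4.2 applies it to fast and slow chains.

### 4.1 An exact formula

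The reachable states are described by the probability measure $\bar\rho=\sum_{j\ge0}2^{-j-1}\rho\mathcal K^j$. For a finite measure $m$, define

$$
I(m)=\inf_{(\pi',\mathcal K')\text{ reversible}}\Big\{\mathrm{KL}(\rho\,\|\,\pi')+\int \mathrm{KL}(\mathcal K_x\,\|\,\mathcal K'_x)\,m(dx)\Big\}. \tag{7}
$$

**Theorem 4.1 (The optimal evidence).** *For every probability measure $\rho$, every Markov kernel $\mathcal K$, and every $M>0$,*

$$
V(M)=\sup\{I(m):\ m\ll\bar\rho,\ m(\Omega)\le M\}.
$$

*Moreover, the supremum that defines $V(M)$ is unchanged when it is restricted to pair walks.*

The proof is in Appendix B. To interpret the formula, imagine a skeptic who must explain the results by some stationary reversible chain. The skeptic pays the first term of (7) for making the observed state rare, and the second for misdescribing the transitions at the states that were examined. The theorem says that the cost of the cheapest explanation can be converted in full into valid evidence. In particular, branching and returning to earlier states give no advantage over a pair walk.

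### 4.2 Consequences for fast and slow chains

**Proposition 4.2 (A universal bound and two exact cases).**

*(a) For every $\rho$ and $\mathcal K$,*

$$V(M)\le M\log2+\log(2M+1)+\tfrac12.$$

*(b) Let $\mathcal K_x=\pi$ for all $x$, and let $\rho\ll\pi$. With $\bar\pi=(\rho+M\pi)/(M+1)$,*

$$V(M)=\mathrm{KL}(\rho\,\|\,\bar\pi)+M\,\mathrm{KL}(\pi\,\|\,\bar\pi)\le\log(M+1)+1.$$

*(c) Let $\mathcal K$ be the walk on $\{0,\ldots,D\}$ that steps down with probability $\theta\in(1/2,1)$ and up otherwise, staying put instead of leaving the set. Let $\rho=\delta_D$. For fixed $\beta>0$, and $\theta_*=\max(1/2,\theta-1/\beta)$,*

$$\lim_{D\to\infty}V(\beta D)/D=\beta\{h(\theta_*)-h(\theta)\}.$$

Part (b) shows that the limit on $\mathbb E(-\log\hat p)$ in (3) is essentially unavoidable for a perfect sampler. Part (c) shows that a slow chain can be exponentially more informative. The evidence first grows linearly in the budget, with fair coins being optimal. Beyond that range, the best walk resists the drift. As $\beta\to\infty$, the limit approaches the full exponent $\log\{\theta/(1-\theta)\}$.

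Recovering nearly all the evidence does not require the structure of a ladder. Let $\rho_T$ be the law of the chain, started from $\rho$, after a geometric number of steps on $\{0,1,\ldots\}$ with mean $T$.

**Proposition 4.3 (Chains with local moves).** *Let $(\pi,\mathcal K)$ be an irreducible reversible pair on a finite set, with every nonzero transition probability at least $\kappa$. For every $\rho$ and $1\le T\le M$,*

$$
\Big(1-\frac{3T}{\kappa M}\Big)\big\{\mathrm{KL}(\rho\,\|\,\pi)-\mathrm{KL}(\rho_T\,\|\,\pi)\big\}\le V(M)\le\mathrm{KL}(\rho\,\|\,\pi).
$$

Both propositions are proved in Appendix C. The right side is the evidence available to someone who knows $\pi$ exactly. If $\rho_T$ retains at most a fraction $\varepsilon$ of the initial divergence, then $3T/(\kappa\varepsilon)$ calls recover all but a fraction $2\varepsilon$ of that evidence. An e-value bounded by $M+1$ needs a number of samples that is exponential in $\mathrm{KL}(\rho\,\|\,\pi)$ to do the same.

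## 5 Conditional power after clustering

We now show that, for well-separated clusters, the sign test (5) attains the bound in Proposition 4.2(a) without knowledge of the alternative.

We use the random Givens kernel of Chen and Gao (2026), with one proposal per call and with the basis redrawn uniformly at each call. Thus $\mathbf R$ rotates a uniformly random plane in $\mathbb R^{r-1}$ by an independent angle $\omega$. The law of $\omega$ may be any fixed symmetric law with $\mathbb P(\cos\omega=1)=0$, including theirs. Each call runs the clustering once. By Proposition 3.1, $p_{\mathrm{sign}}$ is exactly uniform under the null, given the selection.

Consider a sequence of problems with two true groups $G_1,G_2$ of sizes $n_1,n_2$. Rows in the same group share a mean, and the two means differ by $\boldsymbol\Delta$. Other rows may have arbitrary means. Write

$$
\lambda=\frac{n_1n_2}{r}\boldsymbol\Delta^\top\boldsymbol\Sigma^{-1}\boldsymbol\Delta,\qquad \epsilon_r=1-\mathbb P\{G_1,G_2\in\mathcal C(\mathbf X)\}.
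$$

**Theorem 5.1 (The sign test attains the optimal rate).** *Suppose that $r\to\infty$, $\limsup p/r<1$, and $\lambda/r\to\infty$. Let $M=M_r\ge1$ satisfy $M\epsilon_r\to0$ and $M^2\lambda=o(r^{3/2})$. Then, conditional on $G_1,G_2\in\mathcal C(\mathbf X)$, the test of this pair satisfies*

$$
-\log p_{\mathrm{sign}}\ge\{1-o_P(1)\}\,M\log2.
$$

*If $M$ is fixed, then $p_{\mathrm{sign}}\le2^{-M}$ with conditional probability tending to one.*

The proof is in Appendix D. The clustering algorithm enters only through its recovery probability. The upper bound on $\lambda$ is used to transfer that probability to the rotated data. For groups of equal size with squared Mahalanobis separation of order $\log r$, the conditions on $\lambda$ allow $M$ as large as $r^{1/5}$.

Conditional power therefore tends to one with five clustering runs at level $0.05$, and with twenty at level $10^{-6}$. By (3), the rank (2) needs about $10^6$ runs at the latter level. As $M$ grows, the rate is optimal: by (4) and Proposition 4.2(a), every $p$-value that relies only on reversibility has $\mathbb E(-\log P)\le M\log2+O(\log M)$.

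## 6 Discussion

We have characterized the evidence that a reversible chain can provide on a given budget, and shown that pair walks achieve it to arbitrary accuracy. For selective inference after clustering, a small change to the Besag–Clifford construction preserves exactness. When the clusters are well separated, it reduces the number of reruns from about $1/\alpha$ to about $\log_2(1/\alpha)$.

Several limitations remain. First, the optimal walks depend on the alternative, and their budget holds in expectation. We have shown optimality without knowledge of the alternative only in the setting of Theorem 5.1. Second, that theorem concerns exact recovery and is asymptotic, and we have not run simulations. With overlapping clusters or very small rotations, many more calls may be needed. Third, the sign test can be weaker than (2) when the chain mixes in a few steps. Proposition 3.1 allows longer paths for that case. Finally, the upper bounds concern procedures whose validity rests on reversibility. They do not restrict methods that use a known null density, such as the closed-form test of Chen and Gao (2026).

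## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

The first $p$-value is uniform given the first path, so it is independent of that path. The restart state is read from the path at an independent position. It therefore has law $\pi$ and is independent of the first $p$-value. All later $p$-values are functions of the restart state and fresh randomness, so the claim follows by induction.

For a path of one step, (2) is below $1/2$ exactly when there is a descent, or a tie with $\xi<1/2$. This gives the binomial law of $N_\downarrow$. ∎

### A.2 Proof of Proposition 3.2

Let $(\pi,\mathcal K)$ be a reversible pair and let $W_0\sim\pi$. On $\{N\ge t\}$, let $U_t$ be $f(W_0)$ times the first $t$ factors of the product in (6). Otherwise let $U_t=0$. Define

$$
\eta_t(B)=\mathbb E[U_t\mathbf 1_B(W_t)],
$$

$$
\mathcal T(x,B)=\int g(x,y)\big[\{1-f(x)\}\mathbf 1_B(x)+\{1-f(y)\}\mathbf 1_B(y)\big]\,\mathcal K(x,dy).
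$$

When we average over the walk's choices, the probability of each choice cancels its denominator in (6). Choices of probability zero contribute nothing. Hence

$$
\eta_0=f\pi,\qquad \eta_{t+1}\le\eta_t\mathcal T,\qquad \mathbb E[E\,\mathbf 1\{N=t\}]\le\eta_t(\Omega).
$$

To compute $\pi\mathcal T$, exchange $x$ and $y$ in its second term, which reversibility permits. Since $g(x,y)+g(y,x)=1$, we get $\pi\mathcal T=(1-f)\pi$. Thus, if $\sum_{t\le j}\eta_t\le\pi$, then

$$
\sum_{t\le j+1}\eta_t\le f\pi+\pi\mathcal T=\pi.
$$

By induction, $\mathbb E(E)\le\sum_t\eta_t(\Omega)\le1$.

For the fixed-length walk, start from $\eta_0=\pi$ and omit the factors $1-f$. Then $\pi\mathcal T=\pi$, so $\eta_M\le\pi$. ∎

## B Proof of Theorem 4.1

We repeatedly use the identity $\bar\rho\mathcal K=2\bar\rho-\rho$.

### B.1 The upper bound

Take a valid procedure with $\mathbb E_{\rho,\mathcal K}(N)\le M$. Let $m(B)$ be its expected number of calls at states in $B$. Then $m(\Omega)\le M$.

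If $\bar\rho(B)=0$, then $\{x:\mathcal K(x,B)>0\}$ is also $\bar\rho$-null. By induction on the number of calls, every state obtained lies almost surely outside any given $\bar\rho$-null set. Hence $m\ll\bar\rho$.

Fix a reversible pair $(\pi',\mathcal K')$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the full history, including the auxiliary random numbers, under $(\rho,\mathcal K)$ and $(\pi',\mathcal K')$. The decision rules are the same under both laws. Applying the chain rule to the first $t$ calls and letting $t\to\infty$ gives

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\mathrm{KL}(\rho\,\|\,\pi')+\int\mathrm{KL}(\mathcal K_x\,\|\,\mathcal K'_x)\,m(dx).
$$

The variational inequality for relative entropy, together with validity, gives

$$
\mathbb E_{\mathbb P}\log E\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log\mathbb E_{\mathbb P'}E\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P').
$$

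Taking the infimum over reversible pairs shows that $\mathbb E_{\rho,\mathcal K}\log E\le I(m)$.

### B.2 The lower bound

Fix $m_0\ll\bar\rho$ with $m_0(\Omega)\le M$. We construct pair walks within the budget whose expected log-evidence is at least $I(m_0)$, up to an arbitrarily small error.

*Step 1: reduction to bounded densities.* For $0<\eta<1$, put $\varepsilon=\min(\eta M,1)$ and

$$
m=(1-\eta)^2\sum_{j\ge0}\eta^j\,m_0\mathcal K^j+\varepsilon\bar\rho.
$$

Then $m(\Omega)\le M$ and $m\ll\bar\rho$. Also $\rho\le(2/\varepsilon)m$ and $m\mathcal K\le\max(1/\eta,2)\,m$. Both terms of (7) are nonnegative and $m\ge(1-\eta)^2m_0$, so $I(m)\ge(1-\eta)^2I(m_0)$. Since $\eta$ is arbitrary, it suffices to approach $I(m)$.

Define the symmetric measure

$$
S=m\otimes\mathcal K+(m\otimes\mathcal K)^\top.
$$

Its first marginal is $m+m\mathcal K$. We can therefore write $S(dx,dy)=m(dx)S_x(dy)$, with $S_x(\Omega)\le C$ for all $x$ and some constant $C$.

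Let $v$ be a bounded version of $d\rho/dm$. Let $k$ be a version of $d(m\otimes\mathcal K)/dS$ that is a choice rule. Then $\mathcal K_x=k(x,\cdot)S_x$ for $m$-almost every $x$. For any choice rule $c$, define the bounded functions

$$
b_c(x)=\int c(x,y)\,S_x(dy),\qquad \tau_c=v+b_c-1.
$$

These will be the densities of arrivals and of stops. By symmetry, $\int c\,dS=m(\Omega)$, so $\int\tau_c\,dm=1$.

Write $\ell(t)=t\log t$, with $\ell(0)=0$. If $\tau_c\ge0$ almost everywhere, set

$$
G(c)=\int\{\ell(v)+\ell(b_c)-\ell(\tau_c)\}\,dm+\int\{\ell(k)-\ell(c)\}\,dS,
$$

which is finite. Otherwise set $G(c)=-\infty$.

*Step 2: if $\tau_c>0$ almost everywhere, a pair walk attains $G(c)$.* Use the choice rule $c$, together with

$$
g=k,\qquad s=\frac{\tau_c}{1+\tau_c},\qquad f=\frac{v}{1+\tau_c}=\frac{v}{v+b_c}.
$$

On the null set where $\tau_c\le0$, put $s=1$ and $f=0$. The state $W_t$ evolves by the sub-Markov kernel

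$$
\mathcal P_x=\{1-s(x)\}\int\{c(x,y)\delta_x+c(y,x)\delta_y\}\,\mathcal K(x,dy).
$$

Let $\sigma=(1+\tau_c)m$. Then $(1-s)\sigma=m$ and $\sigma\mathcal P=b_cm$, so $\sigma=\rho+\sigma\mathcal P$.

The expected occupation measure of the walk is $\sigma_*=\sum_t\rho\mathcal P^t$. Iterating the last equation gives $\sigma_*\le\sigma$. The finite measure $\sigma-\sigma_*$ is invariant under $\mathcal P$, so comparing total masses gives $\int s\,d(\sigma-\sigma_*)=0$. Since $s>0$ everywhere, $\sigma_*=\sigma$.

It follows that calls have occupation measure $m$, so $\mathbb E(N)\le M$. The final state has law $\tau_cm$. The pairs $(W_t,Y_t)$ have occupation measure $kS$, the pairs $(W_{t+1},Z_{t+1})$ have occupation measure $cS$, and the states $W_{t+1}$ have occupation measure $b_cm$. Taking expectations in the logarithm of (6) gives

$$
\mathbb E\log E=\int\{v\log f+b_c\log(1-f)-\tau_c\log s-\log(1-s)\}\,dm+\int\{\ell(k)-\ell(c)\}\,dS.
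$$

Each term has one sign and a finite integral, which justifies the calculation. Because $v+b_c=1+\tau_c$, the terms in $\log(1+\tau_c)$ cancel. What remains is $G(c)$.

*Step 3: $G$ is an infimum of affine functions.* Let $\mathcal D$ be the convex set of pairs of bounded measurable functions $(\varphi,\psi)$, on $\Omega$ and $\Omega^2$ respectively, such that

$$
\int e^\varphi\,dm\le1,\qquad\int e^{\psi(x,y)}\,S_x(dy)\le1\quad\text{for all }x.
$$

Define

$$
\Phi(c;\varphi,\psi)=\int\ell(v)\,dm+\int\ell(k)\,dS-\int\tau_c\varphi\,dm-\int c\,\psi\,dS.
$$

We claim that $G(c)=\inf_{\mathcal D}\Phi(c;\cdot)$. If $\tau_c<0$ on a set of positive measure, making $\varphi$ very negative on that set shows that the infimum is $-\infty$. Otherwise, Gibbs' inequality gives

$$
\int\tau_c\varphi\,dm\le\int\ell(\tau_c)\,dm,\qquad \int c\,\psi\,dS\le\int\ell(c)\,dS-\int\ell(b_c)\,dm,
$$

where the second bound is obtained separately for each $x$ and then integrated. Equality is approached as $\delta\downarrow0$ by

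$$
\varphi=\log\frac{\tau_c+\delta}{1+\delta m(\Omega)},\qquad\psi(x,y)=\log\frac{c(x,y)+\delta}{b_c(x)+\delta C}.
$$

This proves the claim. In particular, $G$ is concave.

*Step 4: the dual problem produces a reversible chain.* We use the following case of the minimax theorem of Fan (1953). Suppose that a function is affine and continuous in one argument, which ranges over a compact convex set, and affine in the other, which ranges over a convex set. Then the maximum over the first argument and the infimum over the second can be exchanged.

The choice rules form a weakly compact convex subset of $L^2(S)$. The function $\Phi$ is affine and weakly continuous in $c$, because $\int b_c\varphi\,dm=\int c(x,y)\varphi(x)\,dS$. Hence some choice rule $c_*$ satisfies

$$
G(c_*)=\inf_{\mathcal D}\max_c\Phi(c;\varphi,\psi). \tag{8}
$$

Fix $(\varphi,\psi)\in\mathcal D$ and put

$$
w(x,y)=\varphi(x)+\psi(x,y),\qquad \underline w(x,y)=\min\{w(x,y),w(y,x)\}.
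$$

The part of $\Phi$ that depends on $c$ is $-\int cw\,dS$. It is largest when $c$ selects the smaller of $w(x,y)$ and $w(y,x)$, and it then equals $-\frac12\int\underline w\,dS=-\int k\,\underline w\,dS$.

Set $\tilde\psi(x,y)=\underline w(x,y)-\varphi(x)$, so that $\tilde\psi\le\psi$. Since $\int\varphi\,dm=\int k(x,y)\varphi(x)\,dS$, we obtain

$$
\max_c\Phi(c;\varphi,\psi)=\int v(\log v-\varphi)\,dm+\int k(\log k-\tilde\psi)\,dS. \tag{9}
$$

Let $\pi'$ be the probability measure proportional to $e^\varphi m$. Let $\mathcal K'_x$ be $e^{\tilde\psi(x,\cdot)}S_x$, with the missing mass placed at $x$. This is a Metropolis–Hastings kernel. The measure $\pi'\otimes\mathcal K'$ is a multiple of $e^{\underline w}S$ plus a measure on the diagonal, so $(\pi',\mathcal K')$ is a reversible pair.

Because $\pi'\ge e^\varphi m$, the first integral in (9) is at least $\mathrm{KL}(\rho\,\|\,\pi')$. Because $\mathcal K'_x\ge e^{\tilde\psi(x,\cdot)}S_x$, the second is at least $\int\mathrm{KL}(\mathcal K_x\,\|\,\mathcal K'_x)\,m(dx)$. Thus (9) is at least $I(m)$, and (8) gives $G(c_*)\ge I(m)\ge0$. In particular, $\tau_{c_*}\ge0$ almost everywhere.

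*Step 5: making the stopping density positive.* The measure

$$
(m-\varepsilon\bar\rho)\otimes\mathcal K+(\varepsilon\bar\rho\otimes\mathcal K)^\top
$$

and its transpose sum to $S$, so it has a density $c_0$ with respect to $S$ that is a choice rule. Its first marginal is $m+\varepsilon(\bar\rho-\rho)$. Therefore

$$
\tau_{c_0}m=(1-\varepsilon)\rho+\varepsilon\bar\rho.
$$

Since $m\ll\bar\rho$, we have $\tau_{c_0}>0$ almost everywhere.

For $0<\delta<1$, Step 2 now applies to $c=(1-\delta)c_*+\delta c_0$. By concavity,

$$
G(c)\ge(1-\delta)I(m)+\delta G(c_0).
$$

Letting $\delta\downarrow0$ and then $\eta\downarrow0$ completes the proof. ∎

## C Proofs for Section 4.2

### C.1 Proof of Proposition 4.2

*(a)* Since $I$ is increasing in $m$, we may assume that $m(\Omega)=M$. Let $\sigma=m+m\mathcal K+\rho$ and $\pi'=\sigma/(2M+1)$. Define $\mathcal K'$ by requiring $\sigma\otimes\mathcal K'$ to be the sum of $m\otimes\mathcal K$, its transpose, and a copy of $\rho$ on the diagonal.

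This pair is reversible, and $\mathrm{KL}(\rho\,\|\,\pi')\le\log(2M+1)$. Also $\mathcal K'_x\ge(dm/d\sigma)(x)\,\mathcal K_x$ almost everywhere. By Jensen's inequality,

$$
\int\mathrm{KL}(\mathcal K_x\,\|\,\mathcal K'_x)\,dm\le-\int\log\frac{dm}{d\sigma}\,dm\le M\log\frac{2M+1}{M}\le M\log2+\frac12.
$$

Theorem 4.1 gives the bound.

*(b)* Taking $\pi'=\mathcal K'_x=\bar\pi$ in (7) bounds $V(M)$ by the stated expression. That expression is at most $\log(M+1)+M\log(1+1/M)$.

For equality, let $L=d\rho/d\pi$ and $q=(M+1)/(L+M)=d\pi/d\bar\pi$. Use the pair walk with

$$
s=\frac1{M+1},\qquad f=\frac L{L+M},\qquad c(x,y)=\frac{q(x)}{q(x)+q(y)},\qquad g=1-c.
$$

Then (6) reduces to $E=L(W_0)q(W_0)\prod_{t<N}q(Y_t)$. The $Y_t$ are independent draws from $\pi$, and $N$ is independent of them with mean $M$. Hence $\mathbb E\log E=\mathrm{KL}(\rho\,\|\,\bar\pi)+M\,\mathrm{KL}(\pi\,\|\,\bar\pi)$.

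*(c)* For the upper bound, let $\mathcal K'$ be the ladder with parameter $\theta_*$. Its stationary law satisfies $\pi'(D)\ge\{(1-\theta_*)/\theta_*\}^D/(D+1)$. Theorem 4.1 gives

$$
\frac{V(\beta D)}D\le\log\frac{\theta_*}{1-\theta_*}+\beta\Big\{\theta\log\frac\theta{\theta_*}+(1-\theta)\log\frac{1-\theta}{1-\theta_*}\Big\}+o(1).
$$

Whether $\theta_*=1/2$ or $\theta_*=\theta-1/\beta$, the right side equals $\beta\{h(\theta_*)-h(\theta)\}+o(1)$.

For the lower bound, run the fixed-length walk for $\lfloor\beta D\rfloor$ rounds, with $g(x,y)=\theta$ and $c(x,y)=\theta_*$ for $x>y$. The logarithms of the factors are bounded, and at an interior state their conditional mean is $h(\theta_*)-h(\theta)$.

In the interior, the walk has downward drift

$$\theta(1-\theta_*)-(1-\theta)\theta_*=\theta-\theta_*\in(0,1/\beta].$$

It therefore spends $O(1)$ expected rounds at $D$ before reaching $0$. By the law of large numbers, it first reaches $0$ at time $\{1+o_P(1)\}D/(\theta-\theta_*)$, which is at least $\{1-o_P(1)\}\beta D$. So the expected number of rounds at the endpoints is $o(D)$, and the two bounds match. ∎

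### C.2 Proof of Proposition 4.3

The upper bound follows by taking $(\pi',\mathcal K')=(\pi,\mathcal K)$ in (7).

For the lower bound, take $m=M\rho_T$, which is positive everywhere. Put $\varepsilon=T/M$ and $\Delta_T=\mathrm{KL}(\rho\,\|\,\pi)-\mathrm{KL}(\rho_T\,\|\,\pi)$. The geometric law gives

$$
\rho_T-\rho=T(\rho_T\mathcal K-\rho_T). \tag{10}
$$

Let $F=m\otimes\mathcal K$ and $F_\varepsilon=(1-\varepsilon)F+\varepsilon F^\top$. Sums below run over ordered pairs with $\mathcal K(x,y)>0$, and $\rho(\varphi)$ denotes $\int\varphi\,d\rho$.

*Step 1: a lower bound on $I(m)$.* Take a reversible pair for which the expression in (7) is finite. Then $\mathcal K'$ is positive wherever $\mathcal K$ is, so $\pi'>0$. Put $\varphi=\log(\pi'/\pi)$ and $\psi=\log(\mathcal K/\mathcal K')$.

Reversibility of the two pairs gives $\psi(y,x)-\psi(x,y)=\varphi(y)-\varphi(x)$. By (10), $\sum(F_\varepsilon-F)\psi=\rho_T(\varphi)-\rho(\varphi)$. The expression in (7) is therefore

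$$
\mathrm{KL}(\rho\,\|\,\pi)-\rho(\varphi)+\sum F\psi=\mathrm{KL}(\rho\,\|\,\pi)-\rho_T(\varphi)+\sum F_\varepsilon\psi.
$$

Gibbs' inequality gives $\rho_T(\varphi)\le\mathrm{KL}(\rho_T\,\|\,\pi)$. It also gives $\sum F_\varepsilon\psi\ge-\sum F_\varepsilon\log(F_\varepsilon/F)$, because $\sum Fe^{-\psi}\le M=\sum F_\varepsilon$. Using $\log t\le t-1$, we conclude that

$$
I(m)\ge\Delta_T-\varepsilon^2\sum\frac{(F^\top-F)^2}{F}. \tag{11}
$$

*Step 2: the error term.* By (10) and $T\ge1$, we have $\rho_T(x)\ge\frac12\rho_T(y)\mathcal K(y,x)$. Hence $F^\top/F\le2/\kappa$. For $a\ge b>0$, the inequality $\log(a/b)\ge1-b/a$ gives

$$
(a-b)^2\Big(\frac1a+\frac1b\Big)\le\Big(1+\frac ab\Big)(a-b)\log\frac ab.
$$

Grouping $(x,y)$ with $(y,x)$ therefore yields

$$
\sum\frac{(F^\top-F)^2}F\le\frac3\kappa\sum F\log\frac F{F^\top}.
$$

Let $\chi=\log(\rho_T/\pi)$. By reversibility, (10), and Gibbs' inequality,

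$$
\sum F\log\frac F{F^\top}=M(\rho_T-\rho_T\mathcal K)(\chi)=\frac{\rho(\chi)-\rho_T(\chi)}\varepsilon\le\frac{\Delta_T}\varepsilon.
$$

Substituting into (11) gives $I(m)\ge(1-3\varepsilon/\kappa)\Delta_T$, and Theorem 4.1 completes the proof. ∎

## D Proof of Theorem 5.1

Define $\mathbf A$ and $\mathbf a$ from the true groups, and put $d=r-1$. The matrix $\mathbf Z=\mathbf A^\top\mathbf X$ is independent of $\mathbf P_2\mathbf X$. Its rows are independent Gaussian vectors with covariance $\boldsymbol\Sigma$. Its mean is $\mathbf a\mathbf b^\top$, where $\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf b=\lambda$.

We couple the sign test with a *free walk*, which uses the same rotations $\mathbf R_t$ and coins but never checks the clustering. Its state is $\mathbf O_t\mathbf Q$, where $\mathbf O_0=\mathbf I$, and $\mathbf O_{t+1}$ equals $\mathbf O_t$ or $\mathbf R_t\mathbf O_t$ with equal probabilities. These matrices are independent of $\mathbf X$, and their laws are invariant under orthogonal conjugation.

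Since $\mathbb E\mathbf R_t=\{1-2(1-\mathbb E\cos\omega)/d\}\mathbf I$, for $d\ge4$ and $t<M$ we have

$$
\mathbb E(1-\mathbf a^\top\mathbf O\mathbf a)\le4M/d\qquad\text{for }\mathbf O\in\{\mathbf O_t,\ \mathbf R_t\mathbf O_t\}. \tag{12}
$$

*Step 1: no proposal is rejected.* Fix $t<M$ and put $\mathbf O=\mathbf R_t\mathbf O_t$. Write $\mathbf O\mathbf a=\zeta\mathbf a+\sqrt{1-\zeta^2}\,\mathbf v$. By conjugation invariance, we may take $\mathbf v$ uniform on the unit sphere of $\mathbf a^\perp$ and independent of $\zeta$.

Given $\zeta$, the components of $\mathbf O\mathbf Z$ along $\mathbf a$ and $\mathbf a^\perp$ are independent. The first is Gaussian with mean $\zeta\mathbf b$, and the second is a Gaussian mixture over $\mathbf v$. We bound the divergence of the second component by the logarithm of the second moment of its likelihood ratio. With $\mathbf v'$ an independent copy of $\mathbf v$,

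$$
\begin{aligned}
\mathrm{KL}\{\mathcal L(\mathbf O\mathbf Z\mid\zeta)\,\|\,\mathcal L(\mathbf Z)\}
&\le\frac\lambda2(1-\zeta)^2+\log\mathbb E_{\mathbf v,\mathbf v'}\exp\{\lambda(1-\zeta^2)\mathbf v^\top\mathbf v'\}\\
&\le(1-\zeta)^2\Big(\frac\lambda2+\frac{2\lambda^2}{d-1}\Big).
\end{aligned}
$$

The second line uses $\mathbb E\exp(z\mathbf v^\top\mathbf v')\le\exp\{z^2/(2(d-1))\}$ and $1-\zeta^2\le2(1-\zeta)$.

The proposed data set is $\mathbf P_2\mathbf X+\mathbf A\mathbf O\mathbf Z$. By Pinsker's inequality, (12), and a union bound, the probability that some proposal of the free walk fails to return $G_1,G_2$ is at most

$$
M\epsilon_r+\frac{4M^2}d\Big(\frac\lambda4+\frac{\lambda^2}{d-1}\Big)^{1/2}=o(1).
$$

It therefore suffices to study the free walk.

*Step 2: the statistic stays near one.* By the noncentral distribution of Hotelling's statistic, $u(\mathbf Q)/\{1-u(\mathbf Q)\}$ is a ratio of independent $\chi^2_p(\lambda)$ and $\chi^2_{d-p}$ variables. Since $\lambda/r\to\infty$, we have $u(\mathbf Q)\to1$ in probability. Moreover,

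$$
\sqrt{u(\mathbf O_t\mathbf Q)}\ge\sqrt{u(\mathbf Q)}-\|\mathbf O_t^\top\mathbf a-\mathbf a\|,\qquad\mathbb E\|\mathbf O_t^\top\mathbf a-\mathbf a\|^2\le8M/d\to0.
$$

Hence $\max_{t<M}\mathbb E\{1-u(\mathbf O_t\mathbf Q)\}\to0$.

*Step 3: a proposal from such a state is a descent.* Take any deterministic sequence of polar factors $\mathbf Q$ with $u=u(\mathbf Q)\to1$. For one rotation, write $\mathbf R^\top\mathbf a=\zeta\mathbf a+\sqrt{1-\zeta^2}\,\mathbf v$, as in Step 1. Then

$$
u(\mathbf R\mathbf Q)-u=-(1-\zeta^2)\big(u-\|\mathbf Q^\top\mathbf v\|^2\big)+2\zeta\sqrt{1-\zeta^2}\ \mathbf a^\top\mathbf Q\mathbf Q^\top\mathbf v. \tag{13}
$$

We need three facts about these terms.

- The quantity $1-\zeta$ is $1-\cos\omega$ times the squared length of the projection of $\mathbf a$ onto a uniform plane. So $d(1-\zeta^2)$ converges in law to $2(1-\cos\omega)\chi^2_2$, which is almost surely positive.
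- The quantity $\|\mathbf Q^\top\mathbf v\|^2$ has mean $(p-u)/(d-1)$ and variance at most $2/(d+1)$. Since $\limsup p/r<1$, the difference $u-\|\mathbf Q^\top\mathbf v\|^2$ exceeds a positive constant with probability tending to one.
- The projection of $\mathbf Q\mathbf Q^\top\mathbf a$ onto $\mathbf a^\perp$ has squared length $u(1-u)$. So $\mathbb E(\mathbf a^\top\mathbf Q\mathbf Q^\top\mathbf v)^2=u(1-u)/(d-1)$.

After multiplication by $d$, the first term of (13) is negative and bounded away from zero in probability, while the second is $o_P(1)$. Thus $\mathbb P\{u(\mathbf R\mathbf Q)<u\}\to1$.

*Step 4: the $p$-value.* The rotation $\mathbf R_t$ is independent of $\mathbf O_t\mathbf Q$. Steps 2 and 3 therefore show that the probability of a descent tends to one, uniformly over $t<M$. By Markov's inequality and Step 1, $N_\downarrow/M\to1$ in probability. This remains true conditional on recovery, since recovery has probability tending to one.

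When $N_\downarrow\ge M/2$, the Chernoff bound applied to (5) gives

$$
-\log p_{\mathrm{sign}}\ge M\{\log2-h(N_\downarrow/M)\}=\{1-o_P(1)\}M\log2.
$$

For fixed $M$, we have $N_\downarrow=M$ with probability tending to one, and then $p_{\mathrm{sign}}\le2^{-M}$. ∎
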